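# Every Competitive Truthful Auction with a Reserve Price Is Vulnerable in Auto-bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tang showed that second price auction behaves badly when its bidders are ROI-constrained auto-bidders, and argued that the cause is single-round incentive compatibility (IC) itself. We turn this argument into a theorem.

Fix any IC auction in which raising a bid never increases an opponent's allocation but sometimes lowers her surplus, and in which a lone bidder faces a fixed positive reserve price. The auction may be randomized, discontinuous or scale-dependent. We prove that its markets can simulate every bounded-degree linear game to any fixed accuracy. Consequently, approximate equilibria are PPAD-hard to find and the best equilibrium revenue is NP-hard to approximate, with constants that depend on the auction. There are also markets with exponentially many equilibria, markets where understating one's willingness to pay is profitable in every equilibrium, and markets where revenue follows an arbitrary shape as an A/B test is ramped up.

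Hardness can fail if IC, the interdependence among bidders, or the reserve price is removed.

## 1 Introduction

An auto-bidder turns an advertiser's return-on-investment (ROI) target into bids for many auctions. If each auction is incentive compatible, its task is simple: it should multiply all values by one number [Aggarwal et al., 2019]. The market formed by many auto-bidders is much less simple. For second price auction, Li and Tang [2022] proved that equilibria are hard to find and hard to optimize. They also gave examples and experiments showing non-monotonicity, unstable utilities and biased A/B tests.

Their broader thesis is that single-round IC is responsible for all of this. The thesis matters to a platform. If the defects belong to second price auction alone, they might be repaired by randomizing or smoothing it. If they belong to IC, no such repair will work. We prove the second alternative for every competitive IC auction with a reserve price.

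### 1.1 ROI-Constrained Auto-bidding Markets and Related Works

We use the market model of Li and Tang, which builds on the pacing equilibria of Conitzer et al. [2022]. The hardness results we know of each concern a particular auction (Table 1).

| Auction | Result | Reference |
|---|---|---|
| Second price, budgets | PPAD-hardness | Chen et al. [2021] |
| Second price, ROI | PPAD- and APX-hardness | Li and Tang [2022] |
| Second price, ROI | Best welfare is hard to approximate within $2-\epsilon$ | Anagnostides et al. [2026a] |
| Second price, ROI | FIXP-completeness for every cap above 1 | Shimizu [2026]; Huang et al. [2026] |
| GSP and VCG, sponsored shopping | PPAD-completeness | Hansen et al. [2026]; arXiv:2612.45003 |
| **Every competitive IC auction with a reserve, ROI** | PPAD-hardness and inapproximability | This paper |

*Table 1: Hardness of auto-bidding equilibria.*

For second price auction, the earlier results need no reserve price and several are quantitatively stronger than ours. Our contribution is to cover all competitive IC auctions at once.

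Paes Leme et al. [2024] and Anagnostides et al. [2026b] simulate dynamical systems by second price bidding dynamics. Our simulation concerns equilibria. The closest statement about a whole class of auctions is due to Alimohammadi et al. [2023], who state that truthful, symmetric, scale-invariant auctions let advertisers gain by misreporting. We do not use that result, and our auctions need not be symmetric or scale-invariant.

### 1.2 Single-round Incentive Compatibility

Call payment minus acquired value a bidder's *debt*. An auto-bidder raises its multiplier until its debt is zero.

IC says that the truthful multiplier 1 minimizes debt. Near that multiplier, a bidder's own bid therefore has only a second-order effect on her debt, while her opponents' bids have a first-order effect. Multipliers can be held near 1 by goods whose reserve price is slightly above their value, since such goods can absorb any surplus. In this regime, each bidder's balance in the contested auctions is controlled by her opponents.

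The second price reductions exploit a runner-up who sets a price and wins nothing, which gives a one-way wire. A general auction has no such wire, because both bidders may win and each affects the other. If the effects were always symmetric, we would obtain only potential games. We show that they cannot always be symmetric, and that any asymmetry is enough to cancel the feedback.

### 1.3 Contributions

For every competitive IC auction with a positive reserve price (Definition 1), we prove a simulation theorem and derive the following from it.

- Finding an approximate equilibrium is PPAD-hard for some constant tolerances.
- The best equilibrium revenue, or welfare, is NP-hard to approximate within some constant factor.
- In some market, an advertiser who lowers her target cost-per-action (tCPA) gains value, whichever equilibria are selected.
- A market can have exponentially many equilibria, and one advertiser's target can move a constant fraction of all utilities by a constant factor.
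- While an A/B test reports the same gain at every treatment fraction, total revenue can approximate any continuous curve, up to translation and scale.

These are worst-case results. The constants depend on the auction and may be small.

## 2 Markets and Equilibria

An *auction format* specifies, for each number $k$ of participants, a measurable allocation rule $x:(0,\infty)^k\to[0,1]^k$ and expected payments $p$. We call the $k$ coordinates *seats*.

**Definition 1.** A format is:

- **IC** if each $x_s$ is nondecreasing in $b_s$ and payments follow Myerson's [1981] formula
$$p_s(b)=b_sx_s(b)-u_s(b),\qquad u_s(b)=\int_0^{b_s}x_s(t,b_{-s})\,dt;$$
- **rivalrous** if each $x_s$ is nonincreasing in the other bids;
- **competitive** if it is rivalrous and, for some $k$ and $s$, the surplus $u_s$ is not a function of $b_s$ alone.

It has **reserve price** $r$ if a lone participant wins exactly when she bids at least $r$, and then pays $r$. A format is **standard** if it is IC and competitive and has a rational reserve price $r>0$.

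The reserve may be arbitrarily small, and it may or may not apply to contested goods. With a reserve added, examples include second price auction, VCG position auctions, proportional and softmax rules, and the randomized auction of Mehta [2022].

A *market* has finitely many bidders and goods. The participants for good $j$ are the bidders with value $v_{ij}>0$. The market specifies their seats, which is immaterial for anonymous formats. Bidder $i$ chooses a multiplier $\alpha_i\in[1,A]$ and bids $\alpha_iv_{ij}$, where $A>1$ is a fixed cap. Write
$$V_i=\sum_jv_{ij}x_{ij},\qquad P_i=\sum_jp_{ij},\qquad D_i=P_i-V_i.$$
Her utility is $V_i$. Welfare is $\sum_iV_i$ and revenue is $\sum_iP_i$. Multiplying her tCPA by $\lambda$ multiplies the values used by her auto-bidder by $\lambda$.

Ties are resolved as part of the equilibrium, following Simon and Zame [1990]. An outcome is *$\eta$-feasible* at bids $b$ if it lies in the closed convex hull of
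$$\{(x(b'),p(b')):\ |\log(b'_s/b_s)|\le\eta\text{ for all }s\}.$$
It is *feasible* if it is $\eta$-feasible for every $\eta>0$.

**Definition 2.** An *$(\eta,\delta)$-approximate equilibrium* consists of multipliers and an $\eta$-feasible outcome for each good such that, for every bidder $i$:

- $P_i\le(1+\delta)V_i$;
- $P_i\ge(1-\delta)V_i$ unless $\alpha_i=A$.

An *equilibrium* has feasible outcomes and $\delta=0$.

For second price auction, an equilibrium is an auto-bidding equilibrium in the sense of Li and Tang.

**Proposition 1.** *Under an IC format, every market has an equilibrium.*

The proof is in Appendix A.

## 3 Simulating Linear Games

A *linear game* has players $1,\dots,n$, actions $y\in[-1,1]^n$, and a map $F(y)=q+My$ with all entries of $q$ and $M$ in $[-1,1]$. Distinct players $i,l$ are *neighbors* if $M_{il}\ne0$ or $M_{li}\ne0$. A profile is an *$\epsilon$-solution* if, for all $i$,
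$$F_i(y)>\epsilon\ \Rightarrow\ y_i\le-1+\epsilon,\qquad F_i(y)<-\epsilon\ \Rightarrow\ y_i\ge1-\epsilon.$$
A profile in $\{-1,1\}^n$ is *$\epsilon$-strict* if $y_iF_i(y)<-\epsilon$ for all $i$. We write $a\pm\epsilon$ for a number within $\epsilon$ of $a$.

**Theorem 1.** *Fix a standard format, a cap $A>1$, a degree bound $\Delta$ and $\epsilon\in(0,1)$. There are positive constants $\bar\alpha,\sigma,\eta,\delta,\kappa$ and a polynomial-time construction with the following properties.*

*The input is a linear game with at most $\Delta$ neighbors per player, and a vector $c\in[-1,1]^n$. The output is a market with $O(n)$ bidders, including the $n$ players. Each bidder values $O(1)$ goods, and all values come from a fixed finite set. Read $y_i$ from $\alpha_i=\bar\alpha(1+\sigma y_i)$, truncating to $[-1,1]$.*

*(a) Every $(\eta,\delta)$-approximate equilibrium gives an $\epsilon$-solution.*

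*(b) Every $\epsilon$-strict profile is given by some equilibrium.*

*(c) There are numbers $C_0,\dots,C_n$ and $\kappa_i\ge\kappa$, with $C_0$ computable in polynomial time, such that every equilibrium satisfies*
$$V_i=C_i+\kappa_i(y_i\pm\epsilon)\quad(1\le i\le n),\qquad \text{welfare}=C_0+\kappa(c\cdot y\pm\epsilon n).$$
*Revenue equals welfare.*

*(d) There is a set $T$ of goods of value $2r$ wanted only by player 1, for which the following holds. Given $\pi\in(0,1]$, either multiply her tCPA by a suitable $\lambda<1$, or raise the reserve to $3r/2$ on a fraction $\pi$ of $T$. Equilibria of the modified market satisfy (a) with $q_1+\pi$ in place of $q_1$, and the displayed formulas with $c\cdot y-\pi$ in place of $c\cdot y$. Multipliers, utilities and welfare are measured against the original values. After the reserve change, revenue still equals welfare.*

The full proof is in Appendix B. Its building block is a *link*: a bundle of goods whose values are slightly spread out, so that total debts are nearly smooth even if the auction is not. A link joins two bidders. Each affects the other's debt, and the two effects are unequal. A *double link* consists of two opposite copies and is symmetric.

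| Gadget | Relay's position | Purpose |
|---|---|---|
| Links $i\to l$ and $l\to i$ with separate weights | none | Sets $M_{il}-M_{li}$ |
| Relay double-linked to $i$ and $l$ | $-y_i-y_l$ | Cancels excess mutual influence |
| Two relays double-linked to $i$ | $-2y_i$ and $-y_i/2$ | Adjusts $M_{ii}$, utility and welfare |

*Table 2: The gadgets. A relay is an auxiliary bidder.*

Uncontested goods keep each multiplier in a short interval. This use of reserve prices comes from the reduction of Li and Tang.

## 4 Computational Complexities

### 4.1 Complexity of Finding Any Equilibrium

**Theorem 2.** *For every standard format and every cap $A>1$, there are constants $\eta,\delta>0$ such that finding an $(\eta,\delta)$-approximate equilibrium is PPAD-hard.*

*Proof.* A threshold game is a directed graph with in-degrees and out-degrees at most 3. Let $N_i$ be the set of in-neighbors of $i$. The task is to find $a\in[0,1]^n$ such that
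$$\sum_{l\in N_i}a_l>\tfrac12+\epsilon\ \Rightarrow\ a_i\le\epsilon,\qquad \sum_{l\in N_i}a_l<\tfrac12-\epsilon\ \Rightarrow\ a_i\ge1-\epsilon.$$
This is PPAD-hard for some constant $\epsilon>0$ [Papadimitriou and Peng, 2021].

Put $a_i=(1+y_i)/2$ and $F_i(y)=\sum_{l\in N_i}a_l-\frac12$. This is a linear game with $\Delta=6$ whose $\epsilon$-solutions solve the threshold game. Apply Theorem 1(a). ∎

### 4.2 Complexity of Finding Revenue or Welfare Optimal Equilibrium

**Theorem 3.** *For every standard format and every cap $A>1$, the largest equilibrium revenue and the largest equilibrium welfare are NP-hard to approximate within some constant factor greater than 1.*

*Proof.* Maximum independent set is APX-hard on cubic graphs [Alimonti and Kann, 2000], and its optimum $I^*$ is at least $n/4$. By the PCP theorem, there is thus a rational $\zeta\in(0,1)$ such that estimating $I^*$ within $\zeta n$ is NP-hard.

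Take $t=\zeta/6$, $\epsilon=t/4$ and $c_i=1/2$. With $a_i=(1+y_i)/2$, let
$$F_i(y)=\tfrac12\Big(\sum_{l\sim i}a_l-t\Big).$$
In an $\epsilon$-solution, $a_l>2t$ forces $a_i\le\epsilon/2$ at every neighbor $i$ of $l$. So $\{l:a_l>2t\}$ is independent, and $\sum_ia_i\le I^*+2tn$. Conversely, the indicator of a maximum independent set gives an $\epsilon$-strict profile.

By Theorem 1(a)–(c), the optimal revenue and welfare equal
$$C_0+\kappa(I^*-n/2\pm3tn).$$
This quantity is $O(n)$. Approximating it within a constant factor close enough to 1 therefore determines $I^*$ within $6tn=\zeta n$. ∎

## 5 Non-monotonicity

The next result needs no rule for selecting among equilibria.

**Theorem 4.** *For every standard format and every cap $A>1$, there is a market where one advertiser, after lowering her tCPA, obtains strictly more true value in every equilibrium than she did in any equilibrium before.*

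*Proof.* Take $\epsilon=1/100$ and
$$F_1=y_2+q_1,\qquad F_2=-y_1-y_2/2,\qquad |q_1|=1/4.$$
Suppose an $\epsilon$-solution has $F_1>\epsilon$. Then $y_1\le-1+\epsilon$, so $F_2>\epsilon$ and $y_2\le-1+\epsilon$. This gives $F_1<0$, a contradiction. The case $F_1<-\epsilon$ is symmetric.

Hence $y_2=-q_1\pm\epsilon$. Since $y_2$ is far from both endpoints, $|F_2|\le\epsilon$, and so $y_1=q_1/2\pm\frac32\epsilon$.

Build the market with $q_1=-1/4$, and lower the tCPA as in Theorem 1(d) with $\pi=1/2$. Player 1 gains at least $\kappa_1(1/4-5\epsilon)>0$. ∎

Her true ROI constraint still holds, since the one she reported is stricter.

## 6 Practical Properties of the Market

### 6.1 Utility Instability for Advertisers

**Theorem 5.** *For every standard format and every cap $A>1$, there is $\beta>0$ such that, for each $n$, there are markets of size $O(n)$ of each of the following kinds.*

1. *The market has $2^n$ equilibria, any two of which differ by a factor of at least $1+\beta$ in some advertiser's utility.*
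2. *Lowering one advertiser's tCPA reduces the utilities of $n$ advertisers by a factor of at least $1+\beta$, whichever equilibria are selected.*

*Proof.* Take $\epsilon=1/10$. For the first market let $F_i=-y_i$, so that all of $\{-1,1\}^n$ is $\epsilon$-strict.

For the second let $F_1=-1/2$, $F_{i+1}=-y_i$ and $\pi=1$. By induction, every $y_i$ is at least $1-\epsilon$ before the change and at most $-1+\epsilon$ after it.

In both cases Theorem 1 gives utility differences of at least $\kappa$, while all utilities are bounded independently of $n$. ∎

### 6.2 Interference in A/B Testing for Platforms

Consider a user-side test on a sub-market $T$ that raises the reserve by 50% on a fraction $\rho$ of its goods.

**Theorem 6.** *Fix a standard format, a cap $A>1$, a continuous $\psi:[0,1]\to\mathbb R$ and $\epsilon>0$. There are a market, a sub-market $T$, and numbers $C$ and $\kappa>0$ such that, for every treatment fraction $\rho$ and in every equilibrium:*

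- *each treated good in $T$ earns exactly 50% more than each untreated one;*
- *total revenue is $C+\kappa(\psi(\rho)\pm\epsilon)$.*

*Proof.* By piecewise linear interpolation,
$$\psi(\rho)+\rho=\text{const}-\sum_{i=2}^nc_i(\rho-t_i)_+\pm\epsilon/2$$
for some $t_i\in[0,1]$. By repeating breakpoints we may assume $|c_i|\le1$. Set $c_1=0$, $F_1=y_1$, and $F_i=(y_i-y_1-1-t_i)/2$ for $i\ge2$. Apply Theorem 1 with $\Delta=n$ and accuracy $\epsilon'=\min(\epsilon,1)/(8n)$.

The treatment changes $F_1$ to $y_1+\rho$, so every $\epsilon'$-solution has $y_1=-\rho\pm\epsilon'$. For $i\ge2$ it has
$$y_i=\min(1,1+t_i+y_1)\pm2\epsilon'=1-(\rho-t_i)_+\pm3\epsilon'.$$
Theorem 1(c) and (d) now give the revenue formula. Every good in $T$ receives a bid of at least $2r$, so it sells at its reserve. ∎

In particular, total revenue can rise through most of a ramp-up and then fall below its starting level at full launch.

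## 7 First Price Auction versus IC Auctions

Removing IC, interdependence or the reserve price can make the market easy.

**Proposition 2.**

1. *With first price payments $p_s=b_sx_s$ and any allocation rule, $\alpha=(1,\dots,1)$ is an equilibrium.*
2. *If a format is IC and every $u_s$ depends only on $b_s$, then an $(\eta,0)$-approximate equilibrium can be found with $O(1+\eta^{-1}\log A)$ debt evaluations per bidder.*
3. *Under the competitive IC format $x_s=b_s^{1/5}/\sum_tb_t^{1/5}$ with no reserve, every market has a unique equilibrium, which is the fixed point of an explicit contraction.*

*Proof.* (1) Every debt is zero.

(2) Apart from tie-breaking, a bidder's outcome depends only on her own bids. She scans a geometric grid on $[1,A]$ of ratio at most $e^\eta$. Her debt is nonpositive at 1. Either it is nonpositive at $A$, or a mixture of two adjacent grid points makes it zero. Independent mixing by all bidders is $\eta$-feasible.

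(3) A bidder with no contested good sits at the cap. On a contested good, put $Q=\sum_{t\ne s}(b_t/b_s)^{1/5}$. Then
$$x_s=\frac1{1+Q},\qquad \frac{p_s}{b_s}=\frac15\int_0^1\frac{t^{1/5}Q}{(t^{1/5}+Q)^2}\,dt.$$
The logarithms of both are 1-Lipschitz in $\log Q$, which is $\frac25$-Lipschitz in $\log\alpha$ in the maximum norm. Hence $\Phi_i=\log(\alpha_iV_i/P_i)\ge0$ is $\frac45$-Lipschitz in $\log\alpha$. Equilibria are exactly the solutions of $\log\alpha_i=\min(\log A,\Phi_i)$. ∎

Theorem 2 and part (2) give a dichotomy for rivalrous IC formats with a positive reserve. Either bidders do not interact, or approximate equilibria are PPAD-hard to find. The first alternative is very restrictive: when one item is sold among $k$ bidders, some seat then wins with probability at most $1/k$ however much it bids.

Part (3) shows how fragile tractability can be. That auction becomes PPAD-hard as soon as any positive reserve price is imposed.

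## 8 Conclusion

With a positive reserve price, the vulnerabilities that Li and Tang identified in second price auction occur in every competitive IC auction, and randomizing the allocation cannot remove them. It remains open how large the effects can be for a given format, and what happens when one bid can increase another bidder's allocation.

## A Proof of Proposition 1 (Existence)

The set $\mathcal O(\alpha)$ of feasible outcomes is nonempty, convex and uniformly bounded, and its graph is closed. Apply Kakutani's theorem to
$$(\alpha,o)\mapsto\{\text{projection of }\alpha-D(o)\text{ onto the multiplier cube}\}\times\mathcal O(\alpha).$$
At a fixed point, $D_i=0$ if $1<\alpha_i<A$, and $D_i\le0$ if $\alpha_i=A$. If $\alpha_i=1$ then $D_i\ge0$. Feasible outcomes satisfy $p_s\le b_sx_s$, so in that case $D_i=0$ too. ∎

## B Proof of Theorem 1 (Simulation)

After rounding $M,q,c$ to a sufficiently fine grid and halving $\epsilon$, we may assume that their entries come from a fixed finite set.

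### B.1 An Asymmetric Link

Choose $k$ and number the seats so that $u_1$ depends on the other bids. We use logarithmic bids $z=\log b$ and write $w_s=b_sx_s$.

Both $w_s$ and $u_s$ lie in $[0,e^{z_s}]$. Both are nondecreasing in $z_s$ and nonincreasing in the other coordinates. Let $\chi_s$ have entry $+1$ in coordinate $s$ and $-1$ elsewhere. Whenever $\|z'-z\|_\infty\le\xi$,
$$w_s(z-\xi\chi_s)\le w_s(z')\le w_s(z+\xi\chi_s),\quad\text{and likewise for }u_s.\tag{1}$$

Let $\varphi$ be a smooth probability density supported in $[-\xi,\xi]^k$, and put
$$W_s(z)=\int w_s(z+\zeta)\varphi(\zeta)\,d\zeta,\qquad U_s(z)=\int u_s(z+\zeta)\varphi(\zeta)\,d\zeta.$$
These functions are smooth, with $\partial_sU_s=W_s$ and $\partial_tU_s\le0$ for $t\ne s$. Moving the derivative onto $\varphi$ gives $|\partial_tU_s|\le C_\varphi e^{z_s}$ for a constant $C_\varphi$.

Take $z,z'$ with $z_1=z_1'$ and $u_1(z)>u_1(z')$. By (1),
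$$U_1(z+\xi\chi_1)-U_1(z'-\xi\chi_1)\ge u_1(z)-u_1(z').$$
If $U_1$ depended on its first coordinate alone, the left side would be at most $2\xi e^{z_1+2\xi}$. We can therefore fix a small $\xi$ and renumber the seats so that $\partial_2U_1\not\equiv0$.

For a center $z^*$ and a base multiplier $\bar\alpha$, the smoothed debt of seat $s$ at multipliers $\bar\alpha e^{\theta}$ is
$$d_s(\theta)=\big(1-e^{-\theta_s}/\bar\alpha\big)W_s(z^*+\theta)-U_s(z^*+\theta).$$
Let $J_{st}=\partial_td_s(0)$. Also put $f=-\partial_2U_1\ge0$ and $g=-\partial_1U_2\ge0$.

**Lemma 1.** *There are $z^*$ and a rational $\bar\alpha\in(1,\min(A,2))$ such that, after $\varphi$ is multiplied by a positive constant,*
$$J_{12}+J_{21}=1,\qquad J_{12}\ne J_{21},\qquad h:=J_{11}+J_{22}<\tfrac12,\qquad \nu:=(f+g)(z^*)>0.$$

*Proof.* Put $\gamma=1-1/\bar\alpha$. Using the IC identity $\partial_sU_s=W_s$, we obtain
$$J_{ss}=\gamma(\partial_sW_s-W_s),\qquad J_{12}=f-\gamma\,\partial_1f,\qquad J_{21}=g-\gamma\,\partial_2g,$$
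all evaluated at $z^*$.

If $f\not\equiv g$, choose $z^*$ where they differ. Then $f+g>0$ there.

If $f\equiv g$, start at a point where $f>0$ and move in direction $(-1,1,0,\dots,0)$. Along this ray, $f\le C_\varphi e^{z_1}\to0$. So some point $z^*$ of the ray has $\partial_1f\ne\partial_2f=\partial_2g$. Moreover $f(z^*)>0$, because a smooth nonnegative function has zero gradient at its zeros.

In either case, $J_{12}\ne J_{21}$ for all small $\gamma>0$. As $\gamma\to0$, the diagonal entries tend to zero and $J_{12}+J_{21}$ tends to $(f+g)(z^*)>0$. Fix a small rational $\gamma$ and normalize. ∎

### B.2 The Network

A *link* $i\to l$ of weight $\omega$ places $i$ in seat 1, $l$ in seat 2, and fresh bidders called *extras* in the other seats. A *double link* consists of $i\to l$ and $l\to i$, each with the stated weight.

Each bidder $i$ will have a *slope* $R_i\ge0$. Extras have slope zero, and we set $q_i=0$ for all non-players. Define
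$$G_i(y)=q_i+R_iy_i+\sum_{\text{links}}\omega\sum_{t\in\{1,2\}}J_{st}\,y_{(t)},$$
$$H_i(y)=\sum_{\text{links}}\omega\sum_{t\in\{1,2\}\setminus\{s\}}\partial_tU_s(z^*)\,y_{(t)}.$$
The outer sums run over links containing $i$. In each term, $s$ is her seat and $y_{(t)}$ belongs to the occupant of seat $t$. The forms $G_i$ and $H_i$ will describe her debt and her value.

A double link between $i$ and $l$ contributes $\omega(hy_i+y_l)$ to $G_i$ and $-\omega\nu y_l$ to $H_i$. To the sum $H$ of all bidders' forms $H_i$, it contributes $-\omega E(y_i+y_l)$, where
$$E=-\sum_{s\ne1}\partial_1U_s(z^*)-\sum_{s\ne2}\partial_2U_s(z^*)\ge\nu>0.$$

**Neighbor gadgets.** Let $\omega_0=2+1/|J_{12}-J_{21}|$. For each ordered pair of neighbors, add a link $i\to l$ of weight
$$\omega_{il}=\omega_0+\frac{M_{il}+M_{li}}2+\frac{M_{il}-M_{li}}{2(J_{12}-J_{21})}\ge1.$$
For each unordered pair, add a relay $a$ of slope $(1-2h)\omega_0$, double-linked to both players with weight $\omega_0$. Then $G_a=\omega_0(y_a+y_i+y_l)$.

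Call the value of $y_a$ at which $G_a$ vanishes the relay's *target*. Here it is $-y_i-y_l$. With the relay at its target, the coefficient of $y_l$ in $G_i$ is
$$\omega_{il}J_{12}+\omega_{li}J_{21}-\omega_0=M_{il}.$$

With relays at their targets, the neighbor gadgets also contribute:

- a term $\mu_iy_i$ to $G_i$;
- a linear form $c'\cdot y$ to $H$;
- a linear form to $H_i$ whose coefficients have absolute sum at most a constant $\Gamma$.

The numbers $\mu_i$ and $c_i'$ are bounded by constants.

**Player gadgets.** Give player $i$ two more relays.

- The first is double-linked to her with weight $\omega_i^+$ and has slope $(\frac12-h)\omega_i^+$. Then $G_a=\omega_i^+(y_a/2+y_i)$, and its target is $-2y_i$.
- The second is double-linked to her with weight $\omega_i^-$ and has slope $(2-h)\omega_i^-$. Then $G_a=\omega_i^-(2y_a+y_i)$, and its target is $-y_i/2$.

Choose $\omega_i^\pm\ge1$ with $E(\omega_i^+-\omega_i^-/2)=c_i-c_i'$. Subject to this equation, make both weights large enough that
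$$S_i:=\nu(2\omega_i^++\omega_i^-/2)\ge2(\Gamma+2)/\epsilon,$$
$$R_i:=M_{ii}-\mu_i+(2-h)\omega_i^++(\tfrac12-h)\omega_i^-\ge0.$$
All weights and slopes are bounded by constants. With every relay at its target, each player $i$ satisfies
$$G_i=F_i(y),\qquad H_i=S_iy_i\pm\Gamma\max_{l\le n}|y_l|,\qquad\text{and}\qquad H=c\cdot y.\tag{2}$$

### B.3 The Market

From here on, $O(\cdot)$ hides constants independent of $\sigma$, $N$ and $n$. Choose a sufficiently small rational $\sigma>0$, and set
$$\eta=\delta=\sigma^2,\qquad N=\lceil\sigma^{-2k-2}\rceil,\qquad\kappa=\frac{N\sigma}{\bar\alpha-1}.$$
Write $\alpha_i=\bar\alpha(1+\sigma y_i)=\bar\alpha e^{\theta_i}$ for every bidder, without truncating $y_i$. Since $\sigma$ is small, $|y_i|\le4$ implies $1<\alpha_i<\min(A,2)$. Put $L_i=1$ for players, $L_i=3$ for relays and $L_i=0$ for extras.

**Link goods.** Cover the support of $\varphi$ by $O(\sigma^{-2k})$ grid cubes $Q$ of side $\sigma^2$. For each link of weight $\omega$ and each $Q$, create $\lfloor N\omega\int_Q\varphi\rfloor$ identical goods. Give them rational values $v_s$ with $(\log(\bar\alpha v_s))_s\in z^*+Q$.

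Each bidder's link goods have total value at most $\Lambda N$ for a constant $\Lambda$. Her debt on them is always at least $-\Lambda N$. It is at most $2\Lambda N$ when $\alpha_i\le2$.

**Solo goods.** These have one participant. A solo good *at position* $t\in[-3,3]$ has value $r/(\bar\alpha(1+\sigma t))$, and buying it adds debt $r\gamma+O(\sigma)>0$. In an $\eta$-feasible outcome, it is bought in full if $y_i>t+2\sigma$ and not at all if $y_i<t-2\sigma$. Give each bidder $i$ the following solo goods.

- A *lower wall* at position $-L_i$ and an *upper wall* at position $L_i$. Each consists of the fewest goods whose total debt is at least $(4\Lambda+3)N$.
- A *ramp* of $\lfloor2L_iR_iN\sigma/(r\gamma)\rfloor$ goods, evenly spaced in $(-L_i,L_i)$.
- *Subsidy* goods of value $2r$, each with debt $-r$.

In the *reference state*, all multipliers equal $\bar\alpha$ and link goods are sold by the auction rule. Among her solo goods, each bidder buys exactly her subsidy goods, her lower wall, and her ramp goods at negative positions. Bars denote quantities in this state.

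Choose the number of subsidy goods so that $\bar D_i=N\sigma q_i\pm r$. Without them the reference debt is at least $3N$, so their number is at least $N/r$. Each bidder's goods have total value $O(N)$.

Every gadget is determined by boundedly many entries of $M,q,c$, so there are finitely many gadget types. Each is a finite list of rational values that can be built into the algorithm. The construction therefore takes polynomial time and never evaluates the auction.

### B.4 Debts and Values

A *state* consists of multipliers $\alpha_i\ge4/5$ and $\eta$-feasible outcomes. Subsidy goods are bought in every state. Bidder $i$ is *confined* if $|y_i|\le L_i+2\sigma$.

**Lemma 2.** *Suppose all occupants of a link of weight $\omega$ are confined. On its goods, seat $s$ has*
$$\text{value}=N\omega\,W_s(z^*+\theta)/\alpha_s+O(N\sigma^2),$$
$$\text{payment}=N\omega\,(W_s-U_s)(z^*+\theta)+O(N\sigma^2).$$

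*Proof.* Take a good from cube $Q$ and a bid profile $b'$ allowed in the definition of $\eta$-feasibility. For every $\zeta\in Q$, the point $\log b'$ is within $2\sigma^2$ of $z^*+\theta+\zeta$. By (1), $w_s(\log b')$ and $u_s(\log b')$ lie between the values of these functions at the two points $z^*+\theta+\zeta\mp2\sigma^2\chi_s$.

At $b'$, the payment is $w_s-u_s$ and the acquired value is $(1+O(\sigma^2))w_s/\alpha_s$. The resulting upper and lower bounds survive convex combinations and limits. Integrate them over $Q$ against $N\omega\varphi$ and sum over the cubes. Smoothness of $W_s$ and $U_s$ gives error $O(N\sigma^2)$. Rounding the numbers of goods adds $O(\sigma^{-2k})=O(N\sigma^2)$. ∎

**Lemma 3.** *The following hold in every state.*

*(i) If $y_i>L_i+2\sigma$, then $D_i\ge N$. If $y_i<-L_i-2\sigma$, then $D_i\le-N$.*

*(ii) If $i$ and all bidders sharing a link with her are confined, then*
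$$D_i=N\sigma\big(G_i(y)+O(\sigma)\big)+m_i^+-m_i^-.\tag{3}$$
*Here $m_i^+\ge0$ is the debt of the part of her upper wall that she buys, and $m_i^-\ge0$ is the debt of the part of her lower wall that she does not buy.*

*(iii) If in addition $D_i=O(N\sigma)$, then $V_i=\bar V_i+O(N\sigma)$ and*
$$V_i=C_i+\kappa\Big(H_i(y)+\frac{D_i}{N\sigma}+O(\sigma)\Big),\qquad C_i:=\frac{\bar\alpha\bar V_i-\bar P_i}{\bar\alpha-1}.\tag{4}$$

*Proof.* (i) In the first case she buys all her solo goods, so $D_i\ge\bar D_i+(4\Lambda+3)N-4\Lambda N\ge N$. In the second case the only solo goods she buys are subsidies, so $D_i\le\bar D_i-(4\Lambda+3)N+4\Lambda N\le-N$.

(ii) Compare with the reference state. By Lemma 2, a link changes her debt by $N\omega(d_s(\theta)-d_s(0))+O(N\sigma^2)$. Expand this using $\theta_l=\sigma y_l+O(\sigma^2)$, noting that $\theta_l=O(\sigma^2)$ for extras. This gives the link terms of $G_i$. The ramp contributes $N\sigma R_iy_i+O(N\sigma^2)$, and the walls contribute $m_i^+-m_i^-$.

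(iii) Consider $Z_i=\bar\alpha V_i-P_i=(\bar\alpha-1)V_i-D_i$. By Lemma 2, a link contributes
$$N\omega\big[(e^{-\theta_s}-1)W_s(z^*+\theta)+U_s(z^*+\theta)\big]+O(N\sigma^2)$$
to $Z_i$. At $\theta=0$, the bracket has derivative $-W_s+\partial_sU_s=0$ in $\theta_s$, and derivative $\partial_tU_s$ in every other $\theta_t$. So the links change $Z_i$ from its reference value by $N\sigma H_i(y)+O(N\sigma^2)$.

Each unit of a wall or ramp good contributes $O(\sigma)$ to $Z_i$, and exactly zero at position 0. There are $O(N\sigma)$ ramp goods. If $L_i=0$, both walls are at position 0. If $L_i>0$, at most one of $m_i^\pm$ is nonzero, and (3) shows that it is $O(N\sigma)$. Hence solo goods change $Z_i$ by $O(N\sigma^2)$.

This proves (4). Since $C_i=\bar V_i+O(N\sigma)$, the other claim follows. ∎

### B.5 Completing the Proof

**Part (a).** In an approximate equilibrium, $D_i\le\delta V_i=O(N\sigma^2)$. By Lemma 3(i), $y_i\le L_i+2\sigma$, so no bidder is at the cap. Thus $|D_i|=O(N\sigma^2)$, and every bidder is confined.

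Now $m_i^->0$ requires $y_i\le-L_i+2\sigma$, and $m_i^+>0$ requires $y_i\ge L_i-2\sigma$. So (3) gives a constant $B$ with
$$G_i>B\sigma\ \Rightarrow\ y_i\le-L_i+2\sigma,\qquad G_i<-B\sigma\ \Rightarrow\ y_i\ge L_i-2\sigma.\tag{5}$$

For a relay $a$, the form $G_a$ equals $y_a$ minus its target, multiplied by a constant that is at least $1/2$. The target has absolute value at most $2+4\sigma$, whereas $L_a=3$. Either premise of (5) would contradict its conclusion. Hence every relay is within $O(\sigma)$ of its target.

By (2), $G_i=F_i(y)+O(\sigma)$ for each player. Truncation moves each $y_i$ by at most $2\sigma$. For small $\sigma$, (5) therefore gives an $\epsilon$-solution.

**Part (b).** Fix the players at the given strict profile and the extras at $y=0$. No good involves two relays, so each relay can be treated separately.

As $y_a$ ranges over $[-4,4]$, the feasible debts of relay $a$ form a nonempty, uniformly bounded interval with closed graph. By Lemma 3(i), they are negative at $-4$ and positive at $4$. By connectedness, some $y_a$ admits zero debt. Fix it and the corresponding outcomes. As in (a), the relay is confined and within $O(\sigma)$ of its target.

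Choose any feasible outcomes for the remaining goods, other than the walls at which players and extras are tied. Those walls may be bought in any fraction.

- A player with $y_i=1$ has debt $N\sigma(F_i(y)+O(\sigma))<0$ without her upper wall, and positive debt with all of it.
- A player with $y_i=-1$ has positive debt with all of her lower wall, and negative debt without it.
- An extra has negative debt with neither wall, and positive debt with both.

In each case some fraction makes the debt zero, and this affects no other bidder. The result is an equilibrium.

**Part (c).** In an equilibrium all debts vanish, so revenue equals welfare. Equations (2) and (4) give, for each player,
$$V_i=C_i+\kappa\big(S_iy_i\pm(\Gamma+1)\big).$$
Take $\kappa_i=\kappa S_i$ and use $S_i\ge2(\Gamma+2)/\epsilon$.

Summing (4) over all bidders gives welfare $\sum_iC_i+\kappa(c\cdot y+O(\sigma n))$. The numbers $C_i$ come from a fixed finite set, so we can take $C_0$ to be a sum of stored rational approximations to them.

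**Part (d).** Measure debts using the original values and prices. We show that, after either modification, every equilibrium satisfies
$$D_1=-\pi N\sigma+O(N\sigma^2),\qquad D_i=0\quad(i\ne1).\tag{6}$$
The statement for $i\ne1$ follows from Lemma 3(i) as before.

For the reserve change, let $T$ consist of $\lceil2N\sigma/r\rceil$ subsidy goods of player 1. She still buys all of them, and pays an additional $\pi N\sigma+O(1)$. Her constraint implies $D_1\le0$, so she is not at the cap. The constraint therefore binds. This gives (6), and revenue equals welfare.

For the tCPA change, take $\lambda=1-\pi N\sigma/\bar V_1$. The subsidy goods ensure $\bar V_1\ge2N$, so $\lambda=1-O(\sigma)$. Let $\alpha_1$ be $\lambda$ times her auto-bidder's multiplier. Her constraint $P_1\le\lambda V_1$ and Lemma 3(i) give $\alpha_1/\lambda\le\bar\alpha+O(\sigma)<A$. The constraint therefore binds, and
$$D_1=-(1-\lambda)V_1=O(N\sigma).$$
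All bidders are thus confined. Lemma 3(iii) gives $V_1=\bar V_1+O(N\sigma)$, which proves (6).

Substituting (6) into (3) replaces $q_1$ by $q_1+\pi$ in the proof of (a). Substituting it into (4) subtracts $\kappa\pi$ from $V_1$ and from welfare. In the formula for $V_1$, the choice $S_1\ge2(\Gamma+2)/\epsilon$ absorbs this term into the error. ∎
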